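\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\PTIME}{\ensuremath{\mathsf{PTIME}}}
\newcommand{\FP}{\ensuremath{\mathsf{FP}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\shP}{\ensuremath{\#\mathsf{P}}}
\newcommand{\CP}{\ensuremath{\mathsf{C_{=}P}}}
\newcommand{\CEXP}{\ensuremath{\mathsf{C_{=}EXP}}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ }

\title{The Complexity of Deciding the Dichotomy of\\ Conjunctive Queries on Probabilistic Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
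On tuple-independent probabilistic databases, every union of conjunctive queries is in \PTIME\ or is \shP-hard. We determine how hard it is to tell which, assuming $\FP\neq\shP$ (otherwise all queries are in \PTIME). When the arity is part of the input, the problem is \CEXP-complete, even for one conjunctive query with one relation symbol and no constants. For every sufficiently large fixed arity, with constants allowed, it is complete for $\NP\wedge\CP$. We also show that the \PTIME\ queries of length $n$ can be evaluated in time $2^{2^{O(n\log n)}}$ times a polynomial in the data, and that the top exponent is optimal up to a constant factor under the Exponential Time Hypothesis.
\end{abstract}

\section{Problem Statement}

A \emph{structure} $A$ is a finite set of tuples $R(a_1,\dots,a_r)$ over a relational vocabulary. A \emph{probabilistic structure} $(A,p)$ gives each $t\in A$ a rational probability $p(t)$. It defines a random substructure, in which the tuples are kept independently with these probabilities.

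A \emph{conjunctive query} is an existentially closed conjunction of atoms, called \emph{sub-goals}, whose arguments are variables and constants. A \emph{union} is a finite disjunction of conjunctive queries. The \emph{length} $n$ of a union $Q$ is the number of occurrences of relation symbols, variables and constants in it. Its \emph{arity} $k$ is the largest arity of its relation symbols. We write $p(Q)$ for the probability that the random substructure satisfies $Q$. We say that $Q$ \emph{is in} \PTIME, or \emph{is} \shP-\emph{hard}, if this holds for the problem of computing $p(Q)$ from $(A,p)$.

Dalvi and Suciu established that one of the two cases always occurs, first for conjunctive queries~\cite{DS07} and then for unions~\cite{DS12}. The subject of this paper is the following problem, in which the query and its vocabulary are the input.
\begin{description}
\item[{\sc Safety}] Given $Q$, decide whether $Q$ is in \PTIME.
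\end{description}
If $\FP=\shP$ the answer is always yes, so we study {\sc Safety} under the assumption $\FP\neq\shP$.

The \emph{gap} of a nondeterministic machine on an input is its number of accepting paths minus its number of rejecting paths~\cite{FFK}. A language is in \CP\ if it is the set of inputs on which some polynomial-time machine has gap $0$. The class \CEXP\ is defined in the same way with time $2^{n^{O(1)}}$; it contains $\mathsf{coNEXP}$. Completeness of decision problems refers to polynomial-time many-one reductions.

\begin{theorem}[Main Theorem]\label{th:main}
Assume $\FP\neq\shP$. Then {\sc Safety} is \CEXP-complete, both for conjunctive queries and for unions. It is already hard for connected, hierarchical conjunctive queries that have no constants and a single relation symbol (of unbounded arity).
\end{theorem}

\head{Background and motivation}
A system can use a dichotomy only if it can recognize the two sides. Without self-joins this is easy. A conjunctive query is \emph{hierarchical} if, for any two variables, the sets of sub-goals containing them are nested or disjoint, and a query without self-joins is on the \PTIME\ side exactly when it is hierarchical~\cite{DS04,DS07}. We call a union hierarchical if its disjuncts are.

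With self-joins the criteria are much more involved: inversions and erasers in~\cite{DS07}, and a recursion over M\"obius functions of lattices in~\cite{DS12}. They show that {\sc Safety} is decidable, and~\cite{DS07} names the query complexity as a direction for future work. Later work has sharpened the dichotomy~\cite{KS}, extended it~\cite{AC}, and studied the cancellations on which it relies~\cite{Monet,Wilhelm}, but we know of no completeness result for {\sc Safety}. Theorem~\ref{th:main} shows that no criterion can be efficient. By the nondeterministic time hierarchy theorem, {\sc Safety} is neither in \NP\ nor in $\mathsf{coNP}$, so neither side of the dichotomy has short certificates. In contrast, $p(Q)$ can be computed in polynomial space even when $Q$ is part of the input.

The closest earlier result is due to Monet~\cite{Monet}. He showed that a monotone combination of the links of a certain chain query is on the \PTIME\ side exactly when an Euler characteristic vanishes. Together with the hardness of Euler characteristics, due to Roune and S\'aenz-de-Cabez\'on~\cite{RS}, this essentially yields \CP-hardness for unions, and our lower bounds start from there. Focke et al.~\cite{FGRZ} used Euler characteristics in a similar way for recognizing unions whose answers can be counted in linear time.

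\subsection{Overview of Results}

\noindent{\bf Erased inversions.}
The upper bounds rest on a criterion that uses no lattices and no recursion. Fix a finite set $K$ of elements, to be treated as constants. Informally, a \emph{$K$-inversion} is a list of connected structures in which root elements cannot be chosen consistently. It is \emph{erased} in $Q$ if an alternating sum of truth values of $Q$, taken over the sub-lists, vanishes in every context. The definitions are in Section~\ref{sec:inv}.

\begin{theorem}\label{th:criterion}
Let $Q$ be a union of arity $k$ with set of constants $K_0$.
\begin{enumerate}
\item If some $K$-inversion with $K\supseteq K_0$ is not erased in $Q$, then $Q$ is \shP-hard.
\item If all $K$-inversions with $K\supseteq K_0$ and $|K-K_0|\le k$ are erased in $Q$, then $Q$ is in \PTIME.
\end{enumerate}
\end{theorem}
Part (1) uses the hardness theorem of~\cite{DS12}, which we state as Theorem~\ref{th:DS} and do not reprove.

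\head{One conjunctive query suffices.}
Conjunctive queries look like a small special case of unions. We show that they already contain the whole problem. Two queries are \emph{computationally equivalent} if their evaluation problems reduce to each other by polynomial-time Turing reductions.

\begin{theorem}\label{th:one}
From a hierarchical union one can compute in polynomial time a computationally equivalent conjunctive query that is connected and hierarchical, has no constants, and has a single relation symbol.
\end{theorem}
The lower bound in Theorem~\ref{th:main} combines this with a short union that describes an inversion of exponential length.

\head{Bounded arity.}
Let $\NP\wedge\CP$ be the class of intersections of a language in \NP\ with a language in \CP.

\begin{theorem}\label{th:bounded}
Assume $\FP\neq\shP$. There is a constant $k_0$ such that the following hold, both for conjunctive queries and for unions.
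\begin{enumerate}
\item Fix $k\ge k_0$. On queries of arity at most $k$, with constants allowed, {\sc Safety} is complete for $\NP\wedge\CP$. On the hierarchical ones it is \CP-complete. One relation symbol suffices for both lower bounds.
\item For a fixed vocabulary and a fixed finite set of constants, {\sc Safety} is in \NP. It is \NP-complete for one relation symbol of arity $5$ and no constants.
\end{enumerate}
\end{theorem}
The setting of~\cite{DS07} is a fixed vocabulary with arbitrary constants. By (1), for some such vocabulary {\sc Safety} lies outside the polynomial hierarchy, unless that hierarchy collapses~\cite{Toda,Toran}.

\head{The cost of evaluation.}
Knowing that a query is in \PTIME\ does not make its evaluation cheap in terms of the query. Let $N$ be the bit size of $(A,p)$. The Exponential Time Hypothesis (ETH)~\cite{IP} implies that 3-SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

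\begin{theorem}\label{th:eval}
\begin{enumerate}
\item Assume $\FP\neq\shP$. One algorithm computes $p(Q)$ for every union $Q$ in \PTIME, in time $2^{2^{O(n\log n)}}N^{O(1)}$.
\item Under ETH, no algorithm does so in time $2^{2^{o(n\log n)}}N^{O(1)}$, even for conjunctive queries with one relation symbol and no constants.
\end{enumerate}
\end{theorem}

\section{An Expansion Formula and a Test for Hardness}

This section defines erased inversions and proves Theorem~\ref{th:criterion}(1). Queries test only equality, so we may assume that all elements, including the constants, are rational numbers. Fix a finite vocabulary and a finite set $K\subset\mathbb{Q}$.

\subsection{Types}

An element is \emph{free} if it is not in $K$. A tuple is \emph{ground} if it has no free element. The \emph{$K$-type} of $R(a_1,\dots,a_r)$ consists of $R$ and the outcome ($<$, $=$ or $>$) of comparing each $a_i$ with each $a_j$ and with each element of $K$. This is the case analysis of the canonical coverage in~\cite{DS07}, applied to tuples instead of queries.

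A \emph{$K$-homomorphism} $A\to A'$ is a map on elements that sends each tuple of $A$ to a tuple of $A'$ of the same $K$-type. In particular it fixes the elements of $K$ and keeps free elements free. A \emph{copy} of $A$ is its image under an injective $K$-homomorphism. We write $A\sqcup B$ for the union of copies of $A$ and $B$ that share no free element. A structure is \emph{connected} if it is non-empty and any two of its tuples are linked by a chain of shared free elements. Thus a ground tuple is a connected component by itself.

\begin{definition}
A \emph{$K$-query} is a function $F$ from structures to $\{0,1\}$ such that $F(A)\le F(A')$ whenever there is a $K$-homomorphism $A\to A'$, and whose minimal models (under inclusion) have bounded size. It is \emph{disjunctive} if all its minimal models are connected.
\end{definition}

A $K$-query has finitely many minimal models up to copies. It is also a $K'$-query for every finite $K'\supseteq K$. A union whose constants lie in $K$ is a $K$-query.

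For disjunctive $d$ write $\bar d=1-d$. A connected subset of $A\sqcup B$ lies in one of the two parts, so
\begin{equation}\label{eq:mult}
\bar d(A\sqcup B)=\bar d(A)\,\bar d(B),\qquad \bar d(\emptyset)=1 .
\end{equation}

\subsection{The Expansion}

Part (1) below is the inclusion/exclusion step of~\cite{DS12}. Part (2) is Dedekind's argument for the independence of characters. Isolating one term, as in (3), is a standard device in counting complexity~\cite{CM,CDM}.

\begin{lemma}[Expansion]\label{lem:exp}
Let $F$ be a $K$-query.
\begin{enumerate}
\item $F=\sum_{d\in\supp(F)}c_d\,\bar d$ for a finite set $\supp(F)$ of disjunctive $K$-queries and non-zero integers $c_d$. Every minimal model of such a $d$ is a $K$-homomorphic image of a connected component of a minimal model of $F$.
\item The functions $\bar d$, for distinct disjunctive $d$, are linearly independent. Hence the expansion is unique.
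\item For each $d\in\supp(F)$ there are finitely many structures $B_i$ and rationals $\lambda_i$ such that $\bar d(A)=\sum_i\lambda_iF(B_i\sqcup A)$ for all $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For connected $C$, let $d_C(A)=1$ iff there is a $K$-homomorphism $C\to A$. This query is disjunctive, and its minimal models are images of $C$. A structure maps to $A$ iff each of its components does. So $F$ is a Boolean function of finitely many $d_C$, where $C$ ranges over the components of its minimal models. Write this function as a polynomial in the $\bar d_C$. Each monomial is $\bar d$ for a disjunction $d$ of some $d_C$'s. Now collect equal terms.

(2) Take a non-trivial relation $\sum_{i=1}^s\gamma_i\bar d_i=0$ with $s$ minimal. Then $s\ge2$, since $\bar d_1(\emptyset)=1$. Choose $B$ on which $\bar d_1$ and $\bar d_2$ differ. Evaluating on $B\sqcup A$ gives $\sum_i\gamma_i\bar d_i(B)\,\bar d_i=0$, a shorter non-trivial relation.

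(3) By (2), the vectors $(\bar e(B))_{e\in\supp(F)}$ span $\mathbb{Q}^{\supp(F)}$. Choose $B_i,\lambda_i$ such that $\sum_i\lambda_i\bar e(B_i)$ is $1/c_d$ for $e=d$ and $0$ for the other $e$. Then apply (1) and~\eqref{eq:mult}.
\end{proof}

\subsection{Inversions}\label{sec:inv}

A \emph{selector} $\sigma$ chooses a number $i\le r$ for each $K$-type with $r\ge1$ distinct free elements. For a tuple $t$ of that type, $\sigma(t)$ denotes its $i$-th smallest free element. A selector is a \emph{separator} of a family of connected non-ground structures if, within each member, $\sigma(t)$ is the same for all tuples $t$. A separator of a disjunctive $K$-query is a separator of its non-ground minimal models.

We use the following published result.

\begin{theorem}[Dalvi and Suciu~\cite{DS12}]\label{th:DS}
Let $d$ be a union of connected conjunctive queries, without constants or nullary symbols. Assume that $d$ is minimized, that its disjuncts are linked to one another through shared relation symbols, and that it is ranked: the variables of each disjunct can be ordered so that they increase strictly along every sub-goal. Suppose one cannot choose an attribute in each relation symbol so that, within each disjunct, all sub-goals have the same variable in the chosen attribute. Then $d$ is \shP-hard.
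\end{theorem}

Here \emph{minimized} means that every endomorphism of a disjunct is an automorphism, and that no disjunct maps homomorphically to another. Appendix~\ref{app:DS} translates the theorem into our terms:

\begin{proposition}\label{prop:DS}
A disjunctive $K$-query without a separator is \shP-hard.
\end{proposition}

\begin{definition}[Erased inversion]
A \emph{$K$-inversion} is a list $\vec C=(C_1,\dots,C_m)$ of connected non-ground structures that has no separator. Let $\partial\vec C=\bigsqcup_{i}\bigsqcup_{t\in C_i}(C_i-\{t\})$. For a $K$-query $F$ and a structure $B$, put
\begin{equation}\label{eq:delta}
\Delta(F;\vec C,B)=\sum_{J\subseteq[m]}(-1)^{|J|}\,F\Big(B\sqcup\partial\vec C\sqcup\bigsqcup_{i\in J}C_i\Big).
\end{equation}
The inversion is \emph{erased} in $F$ if $\Delta(F;\vec C,B)=0$ for every $B$.
\end{definition}

We extend $\Delta$ linearly to combinations of $K$-queries. It vanishes on constant functions, because $m\ge1$.

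\begin{lemma}\label{lem:test}
A $K$-inversion $\vec C$ is not erased in $F$ iff some $d\in\supp(F)$ has all of $C_1,\dots,C_m$ among its minimal models. Consequently, all $K$-inversions are erased in $F$ iff every $d\in\supp(F)$ has a separator.
\end{lemma}

\begin{proof}
By~\eqref{eq:mult},
\[
\Delta(\bar d;\vec C,B)=\bar d(B)\prod_{i=1}^m\Big(d(C_i)\prod_{t\in C_i}\bar d(C_i-\{t\})\Big).
\]
The $i$-th factor is $1$ if $C_i$ is a minimal model of $d$, and $0$ otherwise. So $\Delta(F;\vec C,B)=\sum c_d\,\bar d(B)$, summed over those $d\in\supp(F)$ that have every $C_i$ as a minimal model. By Lemma~\ref{lem:exp}(2), this vanishes for all $B$ iff the sum is empty. For the last claim, note that $d$ has no separator iff some finite list of its minimal models is an inversion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:criterion}(1)]
By Lemma~\ref{lem:test} and Proposition~\ref{prop:DS}, some $d\in\supp(Q)$ is \shP-hard. Given $(A,p)$, add to it a copy of $B_i$ from Lemma~\ref{lem:exp}(3), with new free elements and with all its tuples at probability $1$. Let $p_i$ be the resulting probability of $Q$. Then $1-p(d)=\sum_i\lambda_ip_i$.
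\end{proof}

\subsection{Examples}

\begin{example}
Let $H_0=R(x),S(x,y),S(x',y'),T(y')$ and $K=\emptyset$. The structures $C_1=\{R(1),S(1,2)\}$ and $C_2=\{S(1,2),T(2)\}$ form an inversion, since $C_1$ needs the smaller element of the $S$-tuple and $C_2$ needs the larger one. For $B=\emptyset$ only $J=\{1,2\}$ contributes to~\eqref{eq:delta}. So $\Delta=1$, and $H_0$ is \shP-hard.

If we add a variable $z$ to all four sub-goals, then $z$ provides a separator over $K=\emptyset$. The inversion reappears over $K=\{a\}$, with $a$ in the place of $z$. This is why $K$ must be allowed to contain new elements.
\end{example}

\begin{example}\label{ex:path}
Consider the chain
\[
h_0=R(x),S_1(x,y)\qquad h_i=S_i(x,y),S_{i+1}(x,y)\ \ (i=1,2)\qquad h_3=S_3(x,y),T(y),
\]
where each $h_i$ is quantified separately. Setting $x=1$ and $y=2$ gives an inversion with four members. Let $Q=h_0h_1\vee h_1h_2\vee h_2h_3$. If $B$ satisfies some $h_i$, the terms of~\eqref{eq:delta} cancel in pairs. Otherwise $-\Delta$ is the signed number of independent sets in a path with four vertices, which is $1-4+3=0$. So the inversion is erased. Adding the disjunct $h_3h_0$ changes the count to $1-4+2$, and the query becomes \shP-hard.
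\end{example}

The same test gives the known hardness of non-hierarchical queries~\cite{DS07,DS12}. The proof is in Appendix~\ref{app:nonh}.

\begin{lemma}\label{lem:nonh}
A minimized union that is not hierarchical is \shP-hard.
\end{lemma}

\section{Algorithms}

We first prove Theorems~\ref{th:criterion}(2) and~\ref{th:eval}(1). Then we bound the size of the inversions and contexts that matter, and obtain the upper bounds for {\sc Safety}. The length of a structure is defined as for a query.

\subsection{Evaluation When All Inversions Are Erased}

The recurrence we use is that of~\cite{DS12}. What must be shown is that a condition on $Q$ alone makes it succeed at every depth.

Call $F$ \emph{$(K,r)$-good} if it is a $K$-query, each tuple of its minimal models has at most $r$ free elements, and all $K'$-inversions with $K'\supseteq K$ and $|K'-K|\le r$ are erased in $F$. By Lemma~\ref{lem:test}, each $d\in\supp(F)$ then has a separator $\sigma$. For $a\notin K$, let $U_a$ be the set of all non-ground tuples $t$ with $\sigma(t)=a$, and define $d_a(A)=d(A\cap U_a)$.

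\begin{lemma}\label{lem:good}
If $F$ is $(K,r)$-good and $r\ge1$, then each $d_a$ is $(K\cup\{a\},r-1)$-good.
\end{lemma}

\begin{proof}
Membership in $U_a$ depends only on the $(K\cup\{a\})$-type, so $d_a$ is a $(K\cup\{a\})$-query. Its minimal models are those of $d$ that lie in $U_a$. Their tuples all contain $a$, so by Lemma~\ref{lem:exp}(1) they have at most $r-1$ other elements outside $K$.

Let $K'\supseteq K\cup\{a\}$ with $|K'-K|\le r$, and let $\vec C$ be a $K'$-inversion. In Lemma~\ref{lem:exp}(3), replace the $B_i$ by copies that avoid $K'-K$. Then $B_i\sqcup A$ formed over $K'$ is also a valid $B_i\sqcup A$ over $K$. Hence, computing $\Delta$ over $K'$,
\[
\Delta(\bar d;\vec C,B)=\sum_i\lambda_i\,\Delta(F;\vec C,B_i\sqcup B)=0 ,
\]
so $\vec C$ is erased in $d$.

If every $C_j$ lies in $U_a$, then $\Delta(d_a;\vec C,B)=\Delta(d;\vec C,B\cap U_a)=0$. Otherwise some $t\in C_j$ is outside $U_a$. Then $C_j\cap U_a\subseteq C_j-\{t\}$, and the latter already has a copy in $\partial\vec C$. So adding $C_j$ does not change the value of $d_a$, and the terms of~\eqref{eq:delta} cancel in pairs.
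\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:criterion}(2) and~\ref{th:eval}(1)]
The hypothesis of Theorem~\ref{th:criterion}(2) says that $Q$ is $(K_0,k)$-good. Let $F$ be $(K,r)$-good and $d\in\supp(F)$. A minimal model of $d$ is a single ground tuple or lies in one $U_a$. The sets $U_a$ are pairwise disjoint and contain no ground tuples. Therefore
\begin{equation}\label{eq:rec}
p(F)=\sum_{d\in\supp(F)}c_d\prod_{\substack{t\in A\text{ ground}\\ d(\{t\})=1}}(1-p(t))\prod_{a:\,A\cap U_a\neq\emptyset}(1-p(d_a)).
\end{equation}
If $r=0$, every $d_a$ is $0$. Otherwise we compute $p(d_a)$ recursively on $A\cap U_a$, which Lemma~\ref{lem:good} permits.

Throughout the recursion $|K|\le2n$, and all minimal models have length at most $n$. A structure of length at most $n$ has a copy that uses only $K$ and $n$ fixed elements from each interval of $\mathbb{Q}-K$. So there are $2^{O(n\log n)}$ such structures up to copies, and we store each query as its table of values on them. The expansion, the separators and the table of any $d_a$ are found by exhaustive search in $E=2^{2^{O(n\log n)}}$ steps, and $|\supp(F)|\le E$.

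The recursive calls made for one $d$ receive disjoint non-empty sets of tuples. So there are at most $E^jN$ calls at depth $j\le k$, and $E^{k+1}=2^{2^{O(n\log n)}}$. Each returned value is a probability whose denominator divides the product of the input denominators. The total time is thus $2^{2^{O(n\log n)}}N^{O(1)}$.

Finally, if $\FP\neq\shP$, every $Q$ in \PTIME\ is $(K_0,k)$-good by Theorem~\ref{th:criterion}(1).
\end{proof}

\subsection{Small Inversions and Small Contexts}

Let $Q$ have length $n$ and arity $k\ge1$, let $K\supseteq K_0$ with $|K|\le2n$, and use only the relation symbols of $Q$. The number $\tau$ of $K$-types is $n^{O(k)}$.

\begin{lemma}\label{lem:short}
Every $K$-inversion has a sub-list with at most $\tau+k$ members that is a $K$-inversion. Whether a given list is a $K$-inversion can be tested in polynomial time.
\end{lemma}

\begin{proof}
Link two members if they contain tuples of a common type. The classes of linked members use disjoint sets of types, so a list has a separator iff each class has one.

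Fix a class and a type $\theta$ in it. Choose a member containing $\theta$. Then repeatedly add a member that contains both a type already seen and a new one, until all types of the class are seen. This takes at most $\tau$ members. Once a separator's value is known on one tuple of a member, it is known on all types of that member. So, for a separator of the chosen members, the choice at $\theta$ determines the choice at every type of the class. This leaves at most $k$ candidates, which can be computed and checked in polynomial time. If the class has no separator, add for each candidate one member on which it fails.
\end{proof}

\begin{lemma}\label{lem:context}
If $Q$ is hierarchical, every structure $B$ has a subset $B'$ of size $n^{O(k)}$ such that $Q(B'\sqcup A)=Q(B\sqcup A)$ for all $A$.
\end{lemma}

\begin{proof}
Arrange the variables of each disjunct in a forest, so that the variables of every sub-goal form a path starting at a root. Let $q_x$ be the set of sub-goals containing $x$. For each variable $x$ and each map $\alpha$ from its proper ancestors to $K$, store one homomorphism $q_x\to B$ extending $\alpha$, if there is one. Let $B'$ consist of the stored images and the ground tuples of $B$. A variable has fewer than $k$ proper ancestors, so $|B'|=n^{O(k)}$.

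Assume that $A$ shares no free element with $B$, and let $h$ map a disjunct into $B\cup A$. Consider the variables $x$ such that $h(x)$ is a free element of $B$ and all proper ancestors of $x$ go to $K$. For each of them $h(q_x)\subseteq B$, and we redefine $h$ on $x$ and its descendants by the stored homomorphism. These variables occur only in $q_x$, and the sets $q_x$ involved are disjoint. Every other sub-goal goes to a ground tuple or to a tuple with a free element of $A$. So the new map goes into $B'\cup A$.
\end{proof}

\subsection{Deciding Safety}

\begin{proposition}\label{prop:gap}
There is a nondeterministic machine that runs in time $n^{O(k)}$ on hierarchical unions $Q$ and has a gap $g(Q)\ge0$ with the following property. If $g(Q)=0$ then $Q$ is in \PTIME, and otherwise $Q$ is \shP-hard.
\end{proposition}

\begin{proof}
Suppose some $K$-inversion with $K\supseteq K_0$ and $|K-K_0|\le k$ is not erased. By Lemma~\ref{lem:test} its members are minimal models of one $d\in\supp(Q)$, so they have length at most $n$. By the same lemma, the sub-list $\vec C$ given by Lemma~\ref{lem:short} is not erased either. By Lemma~\ref{lem:context}, $\Delta(Q;\vec C,B)\neq0$ for some $B$ of size $n^{O(k)}$. Only the relative order of the elements matters, so the triple $w=(K,\vec C,B)$ can be written with $n^{O(k)}$ bits.

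For each string $w$ within this length bound, let $\Delta_w=\Delta(Q;\vec C,B)$ if $w$ encodes a triple in which $K\supseteq K_0$ and $\vec C$ is a $K$-inversion, and let $\Delta_w=0$ otherwise. Put
\[
g(Q)=\sum_w\Delta_w^2 .
\]
Theorem~\ref{th:criterion} gives the stated property.

The machine guesses $w$, checks it by Lemma~\ref{lem:short}, guesses two sets $J,J'$, and multiplies the two corresponding terms of~\eqref{eq:delta}. Hierarchical queries are acyclic, so each term is computed in time polynomial in $n$ and $|w|$~\cite{Yan}. The machine accepts if the product is $1$ and rejects if it is $-1$. If the product is $0$ or $w$ is invalid, it creates one path of each kind.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{th:main} and~\ref{th:bounded}]
For unbounded arity, minimize $Q$ in exponential time. If the result is not hierarchical, the answer is no by Lemma~\ref{lem:nonh}. Otherwise apply Proposition~\ref{prop:gap}. This puts {\sc Safety} in \CEXP.

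For fixed $k$ and hierarchical input, Proposition~\ref{prop:gap} gives \CP. For general input, call a \emph{certificate} a hierarchical union $Q'$, no longer than $Q$, together with homomorphisms between disjuncts that prove $Q\equiv Q'$~\cite{SY}. By Lemma~\ref{lem:nonh}, $Q$ is in \PTIME\ iff a certificate exists and the sum of $g(Q')$ over all certificates is $0$. The first condition is in \NP\ and the second is in \CP.

Finally, a hierarchical union of arity $k$ can be written with quantifier depth $k$. Over a fixed vocabulary with fixed constants there are finitely many such sentences up to equivalence, as noted in~\cite{DS07}. So $Q$ is in \PTIME\ iff it is equivalent to a union from a fixed finite list, which is an \NP\ condition.
\end{proof}

\section{Hard Instances}

We turn a computation into a graph, the graph into a union, and the union into one conjunctive query.

One observation will be used several times. Suppose each relation symbol has designated \emph{address} attributes, and that within each disjunct of $Q$ all sub-goals have the same set of variables in their addresses. Fix a finite set $K_0$ containing the constants of $Q$. The \emph{block} of a tuple is the set of elements outside $K_0$ in its address. Every match of a disjunct uses tuples of one block. Writing $p_X(Q)$ for the probability of $Q$ on the tuples of block $X$, we get
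\begin{equation}\label{eq:blocks}
1-p(Q)=\prod_X\,(1-p_X(Q)).
\end{equation}
The number of addresses in one block is bounded in terms of $Q$ and $K_0$.

Call $Q$ \emph{flat} if every sub-goal contains all variables of its disjunct. Then the whole tuple can serve as the address, and each block has boundedly many tuples. So flat unions are in \PTIME.

\subsection{From Computations to Graphs}

For a graph $G$ let $Z(G)=\sum_I(-1)^{|I|}$, where $I$ ranges over the independent sets. Up to sign, this is the reduced Euler characteristic of the independence complex.

We need a succinct description of graphs that a hierarchical query can read. It has finitely many \emph{sorts} $s$, each with a width $w_s\ge0$. A \emph{term} is an expression $s(\pi)$, where $\pi$ is a word of length $w_s$ made of $0$, $1$ and variables. An \emph{item} is a term without variables. A \emph{rule} is a list of terms \emph{that all contain exactly the same variables}. Its \emph{instances} are obtained by substituting bits for the variables.

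A \emph{pattern graph} is given by sorts and by \emph{edge rules}, each consisting of two terms of different sorts. Its vertices are all the items, and its edges are the instances of the edge rules.

Rules can count, as in the usual encodings of exponential computations by function-free clauses~\cite{Plaisted}. On $\ell$ bits, the pairs $(i,i+1)$ are the instances of
\begin{equation}\label{eq:succ}
(\vec z\,0\,1^j,\ \vec z\,1\,0^j),\qquad 0\le j<\ell .
\end{equation}
The triples $(i,i+1,i+2)$ are the instances of $(u0,u1,v0)$ and $(u1,v0,v1)$, where $(u,v)$ ranges over~\eqref{eq:succ} for $\ell-1$ bits.

\begin{lemma}\label{lem:graph}
Fix a one-tape nondeterministic machine. For an input $w$, and any $M$ that is at least a suitable constant times $|w|$ plus the running time, there is a graph $G$ with the following properties.
\begin{enumerate}
\item $Z(G)$ is the gap of the machine on $w$, times a known sign.
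\item $G$ is computable in time polynomial in $M$. Its vertices are placed in the cells of an $M\times M$ array, $O(1)$ per cell, and adjacent vertices are at most two rows and two columns apart.
\item If $M=2^\ell$, then $G$ is a pattern graph whose description is computable in time polynomial in $\ell+|w|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Without changing the gap, assume that the head starts in column $1$ and never visits column $0$. Assume also that each path ends by returning to column $1$ and repeating one of two idle transitions, \emph{acc} or \emph{rej}.

In the $M\times M$ tableau of a path, the cell under the head holds the transition about to be executed, and every other cell holds its tape symbol. Let the Boolean variable $X_c(i,j)$ say that the cell in row $i$ and column $j$ holds $c$. Let $\Phi$ be the CNF formula stating the following.
\begin{itemize}
\item Each cell has exactly one content, and columns $0$ and $M-1$ are blank.
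\item From column $1$ on, row $0$ holds an initial transition reading the first letter of $w$, then the rest of $w$, then a blank. For $j\ge0$, if $(0,j+1)$ is blank then so is $(0,j+2)$.
\item The content of $(i+1,j+1)$ is one that the contents of $(i,j)$, $(i,j+1)$, $(i,j+2)$ allow. There is one clause for each forbidden quadruple.
\end{itemize}
Each row determines the next, except for the choice of the next transition. So the satisfying assignments $\alpha$ correspond one-to-one to the paths. With $\rho=X_{\mathit{rej}}(M-1,1)$, the gap is $\sum_{\alpha\models\Phi}(-1)^{\alpha(\rho)}$.

We now adapt the gadget of~\cite{RS}. For each variable $v$, the graph $G$ has a triangle $v^0,v^1,v^*$. For each clause it has a vertex, adjacent to $v^1$ if $v$ occurs positively in the clause and to $v^0$ if $v$ occurs negatively. Finally, it has two adjacent vertices $e,e'$, both adjacent to $\rho^0$.

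The independent sets that miss both $v^0$ and $v^1$ for some $v$ cancel in pairs: toggle $v^*$ for the first such $v$. Every other independent set contains exactly one vertex $v^{\alpha(v)}$ of each triangle, and so defines an assignment $\alpha$. Given $\alpha$, the clause vertices that may be added are those of the falsified clauses, and each contributes a factor $1-1=0$. The pair $e,e'$ contributes $1$ if $\alpha(\rho)=0$, and $1-2=-1$ otherwise. Hence
\[
Z(G)=(-1)^{|\mathrm{Vars}(\Phi)|}\sum_{\alpha\models\Phi}(-1)^{\alpha(\rho)},
\]
which is (1). For (2), place each triangle in the cell of its variable, each clause in the cell of one of its variables, and $e,e'$ in the cell of $\rho$.

For (3), view each $X_c$ as a sort of width $2\ell$. Using the pairs and triples above, the clauses of $\Phi$ are the instances of polynomially many rules, with a sign attached to each term. For $G$, take three sorts for each $X_c$, and two sorts of width $0$ for $e,e'$. For each rule $r$ with variables $\vec z$, take a sort of width $|\vec z|$. The term $r(\vec z)$ has the same variables as each term of $r$, so the edges at clause vertices are given by edge rules. The same is clear for the remaining edges.
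\end{proof}

\subsection{From Graphs to Unions}

We generalize Example~\ref{ex:path} by threading one chain through all vertices of a pattern graph $G$. Order the vertices $v_1,\dots,v_m$ by sort, and lexicographically within a sort. The pairs $(v_i,v_{i+1})$ are the instances of polynomially many \emph{successor rules}: those of~\eqref{eq:succ} within each sort, and one rule without variables between consecutive sorts.

Take unary symbols $R,T$ and, for each sort $s$, symbols $S_s,S'_s$ of arity $w_s+2$. For a term $u=s(\pi)$, write $S_u(x,y)$ for $S_s(\pi,x,y)$, and similarly for $S'$. The union $Q_G$ has these disjuncts:
\[
\begin{array}{ll}
R(x),\,S_{v_1}(x,y) & \\[2pt]
S'_u(x,y),\,S_v(x,y) & \text{for each successor rule }(u,v)\\[2pt]
S'_{v_m}(x,y),\,T(y) & \\[2pt]
S_u(x,y),\,S'_u(x,y),\,S_v(x',y'),\,S'_v(x',y')\quad & \text{for each edge rule }(u,v).
\end{array}
\]
The variables of a rule occur in all sub-goals of its disjunct, so $Q_G$ is hierarchical. Nothing forces these variables to take the values $0$ and $1$. The proof must therefore show that other values do no harm.

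\begin{lemma}\label{lem:QG}
If $Z(G)=0$ then $Q_G$ is in \PTIME. Otherwise $Q_G$ is \shP-hard.
\end{lemma}

\begin{proof}
Apply~\eqref{eq:blocks} with $K_0=\{0,1\}$. The address consists of the first $w_s$ attributes for $S_s$ and $S'_s$, and is empty for $R$ and $T$.

A block $X\neq\emptyset$ has no tuples of $R$ or $T$. Regard each symbol with a fixed address as a binary relation. On this block, $Q_G$ is a Boolean combination of boundedly many sentences $\exists x\exists y\,P(x,y)\wedge P'(x,y)$. By inclusion/exclusion, it suffices to compute the probability that all sentences in a given subset are false. That event is a conjunction, over the pairs of values for $(x,y)$, of independent events on boundedly many tuples. So $p_X(Q_G)$ is computable in polynomial time.

On the block $X=\emptyset$ the rule variables take only the values $0$ and $1$, and we are in the situation of~\cite[Corollary~3.9]{Monet}. We include the argument. Let $h_v=\exists x\exists y\,S_v(x,y)\wedge S'_v(x,y)$, and let $L$ be the disjunction of the instances of the first three lines. Then $Q_G$ is false iff $L$ is false and $\{v: h_v\text{ is true}\}$ is independent. With $d_W=L\vee\bigvee_{v\in W}h_v$, this gives
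\[
1-Q_G=\bar L\sum_{I\text{ independent}}\ \prod_{v\in I}(1-\bar h_v)\prod_{v\notin I}\bar h_v=\sum_{W\subseteq V(G)}c_W\,\bar d_W,
\qquad c_{V(G)}=Z(G).
\]
The query $d_{V(G)}$ is an unbroken chain from $R$ to $T$, so it is \shP-hard by Theorem~\ref{th:DS}.

Every other $d_W$ is a disjunction of segments of this chain. The segments share no relations, and none contains both $R$ and $T$. A segment without $T$ splits into independent events, one for each value $a$ of $x$. After conditioning on $R(a)$, each of them splits over the values of $y$ into independent events on boundedly many tuples. A segment without $R$ is symmetric. So $d_W$ is in \PTIME\ for $W\ne V(G)$.

If $Z(G)=0$, all factors of~\eqref{eq:blocks} are therefore computable in polynomial time. If $Z(G)\neq0$, then on structures contained in the block $\emptyset$ we recover $p(d_{V(G)})$ from $p(Q_G)$.
\end{proof}

\subsection{From Unions to One Conjunctive Query}

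Ground facts are known to simulate disjunction when the reduction also controls the database~\cite{GP}. Here the structure is arbitrary, so we must make sure that unintended matches create no new hardness. We give every sub-goal a tag, arranged so that each unintended match reads tuples of its own.

\begin{example}
The union $R(x),S(x,y)\vee S(x',y'),T(y')$ becomes
\begin{align*}
&R(s,x),\ S(s,2,x,y),\ S(1,s,x',y'),\ T(s,y'),\\
&R(2,c),\ S(2,2,c,c),\ S(1,1,c,c),\ T(1,c),
\end{align*}
where $1,2,c$ are constants. For $s=1$, the second line satisfies the sub-goals of the second disjunct, and the first disjunct reads $S(1,2,\cdot,\cdot)$. For $s=2$ the roles are exchanged, and the second disjunct reads the same tuples $S(1,2,\cdot,\cdot)$. For any other $s$, the two $S$ sub-goals read different tuples, so the self-join disappears.
\end{example}

\begin{proof}[Proof of Theorem~\ref{th:one}]
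Let $Q=q_1\vee\dots\vee q_m$, where the $q_i$ have disjoint variables. By repeating a disjunct we may assume $m\ge2$. Each of the three steps below keeps the query hierarchical.

\emph{Step 1: remove the union.} Use $1,\dots,m$ and $c$ as constants. For a sub-goal $g$, let $\iota(g)$ be the index of its disjunct. If $R$ occurs in the sub-goals $g_1,\dots,g_r$, its \emph{home tag} is $(\iota(g_1),\dots,\iota(g_r))$. Let $\mathrm{tag}(g_j,s)$ be the home tag with its $j$-th entry replaced by $s$. Then:
\begin{quote}
$(*)$ $\mathrm{tag}(g,s)$ is the home tag iff $s=\iota(g)$. Any other tag of $R$ equals $\mathrm{tag}(g,s)$ for at most one pair $(g,s)$.
\end{quote}
For $g=R(\vec u)$ put $g[s]=R'(\mathrm{tag}(g,s),\vec u)$. Let $\Gamma$ consist of the ground atoms obtained from $g[i]$ by replacing every variable with $c$, for all $g$ and all $i\in[m]-\{\iota(g)\}$. Let $\beta(s)$ be the conjunction of all $g[s]$, with the variables of $Q$ quantified existentially. The new query is
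\[
q=\Gamma\wedge\exists s\,\beta(s).
\]

Given a structure $A'$, let $A$ consist of its tuples with home tags, with the tags removed. Suppose $\Gamma\subseteq A'$. For $i\in[m]$, the atoms of $\Gamma$ satisfy the sub-goals of $\beta(i)$ that come from disjuncts other than $q_i$. So $\beta(i)$ holds iff $A\models q_i$.

For $a\notin[m]$, $(*)$ shows that each sub-goal of $\beta(a)$ has a tag of its own. This tag is not the home tag, does not occur in $\Gamma$, and is not used for any other $a$. So $\beta(a)$ is in effect a hierarchical query without self-joins, which is in \PTIME~\cite{DS04}. All these events concern disjoint sets of tuples, hence
\[
p(q)=p(\Gamma)\Big(1-(1-p_A(Q))\prod_{a\notin[m]}\big(1-p(\beta(a))\big)\Big),
\]
where $p_A(Q)$ is the probability of $Q$ on $A$. This reduces $q$ to $Q$. Conversely, given $A$, attach home tags and add $\Gamma$ with probability $1$. Then $p(q)=p(Q)$.

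\emph{Step 2: use one relation symbol.} Replace each $R'(\vec u)$ by $W(c_{R},\vec u,c,\dots,c)$, where $c_R$ is a constant naming $R$ and the padding gives all sub-goals the same arity. This only renames the relevant tuples.

\emph{Step 3: remove the constants.} Give the constants distinct codes in $\{0,1\}^\ell$. Replace each constant by its code and each variable by $\ell$ variables. This is the same query, read over words of length $\ell$, and its only constants are $0$ and $1$.

Now replace $0,1$ by new variables $z_0,z_1$, and put $z_0,z_1$ in two new leading attributes of every sub-goal. The result is connected. It is a disjunction of independent events, one for each pair $(a,b)$ of values for $(z_0,z_1)$. If $a\neq b$, the event is the previous query with its constants renamed. If $a=b$, any sub-goal from $\Gamma\neq\emptyset$ becomes $W(a,\dots,a)$. This tuple alone satisfies all sub-goals, so the event is just its presence. Hence the new query reduces to the previous one. For the converse, prefix every tuple with $0,1$.
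\end{proof}

We will use two more features of this construction.
\begin{itemize}
\item[(a)] If each symbol occurs in at most $r$ sub-goals, Steps 1 and 2 increase the arity by at most $r+1$.
\item[(b)] If $Q$ has $O(1)$ sub-goals and no constants, the final query $q$ has length $O(n)$. A structure for $Q$ is translated into a structure on which $q$ has the same probability, in time polynomial in $n$ and $N$.
\end{itemize}

\subsection{The Lower Bounds}

\begin{proof}[Proof of hardness in Theorem~\ref{th:main}]
Take a language in \CEXP\ and a one-tape machine for it; the usual simulation of several tapes preserves the gap. Given $w$, apply Lemma~\ref{lem:graph}(3) with $\ell$ polynomial in $|w|$, form $Q_G$, and apply Theorem~\ref{th:one}. This takes polynomial time. By Lemma~\ref{lem:QG}, the resulting conjunctive query is in \PTIME\ if the gap is $0$, and is \shP-hard otherwise.
\end{proof}

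\begin{proof}[Proof of hardness in Theorem~\ref{th:bounded}]
Fix a machine for a \CP-complete language. Lemma~\ref{lem:graph}(2), with $M$ polynomial, gives an explicit graph of bounded degree. Make each vertex a sort of width $0$. Then $Q_G$ has arity $2$, and each symbol occurs in boundedly many sub-goals. By (a) we obtain a hierarchical conjunctive query with one symbol of bounded arity. This proves \CP-hardness.

For \NP-hardness, let $H$ be a simple graph and $\vec z=(z_1,z_2,z_3)$. Let $q_H$ have the six sub-goals $E(\vec z,z_i,z_j)$ with $i\neq j$, and one sub-goal $E(\vec z,x_u,x_v)$ for each edge $uv$. Every endomorphism of $q_H$ fixes $\vec z$. So $q_H$ maps into its first six sub-goals iff $H$ is 3-colorable. In that case $q_H$ is equivalent to a flat query and is in \PTIME.

Otherwise, the minimized form of $q_H$ consists of the six sub-goals and the edges of a subgraph that is not 3-colorable. That subgraph contains a cycle. The variables of two adjacent vertices on the cycle show that the query is not hierarchical, so it is \shP-hard by Lemma~\ref{lem:nonh}.

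Finally, for queries $q,q'$ over disjoint vocabularies, $p(q\wedge q')=p(q)p(q')$, and either factor can be made $1$. So $q\wedge q'$ is in \PTIME\ iff both queries are. Conjoining the two reductions and applying Step 2 proves hardness for $\NP\wedge\CP$.
\end{proof}

Theorem~\ref{th:eval}(2) is proved in Appendix~\ref{app:eth}. It uses the same graphs, but stores them in the structure.

\section{Conclusions}

Unless $\FP=\shP$, recognizing the \PTIME\ conjunctive queries on probabilistic structures is \CEXP-complete, and it is complete for $\NP\wedge\CP$ at every sufficiently large fixed arity when constants are allowed. The upper bounds come from expressing the erasure of an inversion as one alternating sum. The lower bounds come from the fact that a single conjunctive query can describe an exponentially long inversion together with a Boolean function of its links.

Our bounded-arity lower bound for conjunctive queries uses constants, although the \CP-hardness for unions does not. The case of constant-free conjunctive queries of bounded arity over a growing vocabulary remains open. So does the least possible value of $k_0$.

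\appendix

\section{Proof of Proposition~\ref{prop:DS}}\label{app:DS}

We assign levels to elements, as in~\cite{DS12}, and use Ramsey's theorem to show that no separator appears. Let $d$ be a disjunctive $K$-query without a separator, and let $L$ be a large integer.

For each $K$-type $\theta$ with $r\ge1$ free elements and each sequence $\vec l=(l_1<\dots<l_r)$ in $[L]$, take a new $r$-ary symbol $\theta_{\vec l}$. For each interval $I$ of $\mathbb{Q}-K$, fix an efficiently computable, strictly increasing map $e_I:[L]\times\mathbb{N}\to I$, where pairs are ordered lexicographically. Let $e$ send $\theta_{\vec l}\,(b_1,\dots,b_r)$ to the tuple of type $\theta$ whose $j$-th smallest free element is $e_{I_j}(l_j,b_j)$. Here $I_j$ is the interval that $\theta$ prescribes for that element. These elements do increase with $j$, and $e$ is injective on tuples. So the query $d'(A)=d(e(A))$ reduces to $d$, and it suffices to show that $d'$ is \shP-hard.

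Let $C$ be a non-ground minimal model of $d$. Let $\lambda$ map its free elements to $[L]$, strictly increasing within each tuple. Form $C^\lambda$ by replacing each tuple of type $\theta$ with free elements $x_1<\dots<x_r$ by $\theta_{\lambda(x_1)\dots\lambda(x_r)}(x_1,\dots,x_r)$. Read as a conjunctive query, $C^\lambda$ is connected, ranked and has no constants.

A homomorphism $h:C^\lambda\to A$ gives the $K$-homomorphism $x\mapsto e_I(\lambda(x),h(x))$ from $C$ to $e(A)$, where $I$ is the interval of $x$. Conversely, a minimal model $C\subseteq e(A)$ yields $\lambda$ and $h$ by inverting the maps $e_I$. So $d'$ is the union of the finitely many queries $C^\lambda$. Minimize this union; it remains ranked and its disjuncts remain connected.

Suppose that one can choose an attribute $\sigma'(\theta_{\vec l})$ in every symbol so that, within each disjunct, all sub-goals have the same variable there. Let $b$ bound the number of elements in a minimal model of $d$. By Ramsey's theorem, if $L$ is large enough, there is a set $H\subseteq[L]$ of size $b$ such that for $\vec l\subseteq H$ the number $\sigma'(\theta_{\vec l})$ depends only on $\theta$. This defines a selector $\sigma$.

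Take any non-ground minimal model $C$ of $d$, and a strictly increasing map $\lambda$ from its free elements to $H$. View $C^\lambda$ as a structure over $\mathbb{N}$. Then $e(C^\lambda)$ is a copy of $C$, so $C^\lambda$ is a minimal model of $d'$. It is therefore the image of a disjunct of the minimized union, and $\sigma'$ picks the same element in all its tuples. Hence $\sigma$ picks the same element in all tuples of $C$. So $\sigma$ is a separator of $d$, a contradiction.

Thus no such choice of attributes exists. Group the disjuncts into classes linked by shared symbols. For some class there is no such choice, and that class is \shP-hard by Theorem~\ref{th:DS}. Leaving all other relations empty reduces it to $d'$. \qed

\section{Proof of Lemma~\ref{lem:nonh}}\label{app:nonh}

Some disjunct $q$ of $Q$ has variables $x,y$ and three sub-goals that contain, of these two, only $x$, both, and only $y$. View $q$ as a structure by giving its variables distinct new values. Let $K$ consist of the constants of $Q$ and all these values except $x$ and $y$. Let $B$ be the set of ground tuples of $q$, and let $C$ be the rest.

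The structure $C$ is connected, and no free element lies in all its tuples. So the list $(C)$ is a $K$-inversion. Clearly $Q(B\sqcup\partial C\sqcup C)=1$. By Theorem~\ref{th:criterion}(1), it suffices to show that $Q(B\sqcup\partial C)=0$.

Suppose $h$ maps a disjunct $q'$ into $B\sqcup\partial C$. Let $f:B\sqcup\partial C\to q$ send every copy of an element back to the original. Since $Q$ is minimized, $q'=q$ and $f\circ h$ is an automorphism. After composing $h$ with its inverse, we may assume that $f\circ h$ is the identity. Then $h(x)$ and $h(y)$ are free, so $h(C)$ is connected and lies in one copy of some $C-\{t\}$. This gives $C=f(h(C))\subseteq C-\{t\}$, a contradiction. \qed

\section{Proof of Theorem~\ref{th:eval}(2)}\label{app:eth}

Fix a polynomial-time one-tape machine that has one path for each assignment of a given 3-CNF formula, and accepts on the satisfying ones. Its gap determines whether the formula is satisfiable. Let the formula have $\nu$ variables and no repeated clauses. Let $j$ be least such that $M=j!$ is large enough for Lemma~\ref{lem:graph}. Then $M=\nu^{O(1)}$ and $j\log j=O(\log\nu)$. Let $G$ be the graph from that lemma. It has at most $\kappa$ vertices per cell, for a constant $\kappa$. It suffices to compute $Z(G)$.

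We index rows and columns by the $M$ orderings of $1,\dots,j$. A \emph{move} swaps the first two positions of a word, or rotates the word by one position in either direction. Moves connect all the orderings. The vertices of a connected graph can be listed so that consecutive ones are at distance at most $3$~\cite{Sek}: traverse a spanning tree depth first, listing vertices of even depth on entry and those of odd depth on exit. Let $\vec a_0,\dots,\vec a_{M-1}$ be such a list.

Let $\Pi$ be the set of permutations of positions that are products of at most six moves. It has $O(1)$ members. Whenever $|r-r'|\le2$, we have $\vec a_{r'}=\pi\vec a_r$ for some $\pi\in\Pi$. With $\vec x$ and $\vec y$ consisting of $j$ variables each, define
\[
Q_j=\bigvee_{i,i'\in[\kappa]}\ \bigvee_{\pi,\pi'\in\Pi}P_i(\vec x,\vec y),\ P_{i'}(\pi\vec x,\pi'\vec y),\ E_{i,i',\pi,\pi'}(\vec x,\vec y).
\]
This union is flat, so it is hierarchical and in \PTIME. It has $O(1)$ sub-goals and length $\Theta(j)$.

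Represent the $i$-th vertex of cell $(r,s)$ by the tuple $P_i(\vec a_r,\vec a_s)$, with probability $\lambda/(1+\lambda)$. Represent an edge from it to the $i'$-th vertex of cell $(r',s')$ by the tuple $E_{i,i',\pi,\pi'}(\vec a_r,\vec a_s)$, with probability $1$, where $\pi\vec a_r=\vec a_{r'}$ and $\pi'\vec a_s=\vec a_{s'}$. Then $Q_j$ is false iff the vertices that are present form an independent set. Hence
\[
(1+\lambda)^{|V(G)|}\,(1-p(Q_j))=\sum_{I\text{ independent}}\lambda^{|I|}.
\]
The values at $\lambda=1,\dots,|V(G)|+1$ determine this polynomial, and its value at $-1$ is $Z(G)$.

By Theorem~\ref{th:one} and (b), we may replace $Q_j$ by a conjunctive query in \PTIME\ that has length $n=\Theta(j)$, one relation symbol and no constants. The structures have size $\nu^{O(1)}$. An algorithm with running time $2^{2^{o(n\log n)}}N^{O(1)}$ would therefore decide 3-SAT in time $2^{\nu^{o(1)}}$, contradicting ETH. \qed

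\end{document}
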